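# The Optimal Cost of Solving Lipschitz Angle-Bounded Hammerstein Equations: Angles Add in General Banach Spaces but Not in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

Let $X$ be a real Banach space, and let $F:X\to X^*$ and $K:X^*\to X$ be Lipschitz monotone maps, both possibly nonlinear, with angle bounds $\theta_F,\theta_K\in[0,\pi/2]$, not both $\pi/2$. Let $\kappa$ be the product of their Lipschitz constants. For large $\kappa$ and $\varepsilon\le1/\kappa$, we determine how many evaluations of $F$ and $K$ a deterministic method needs, in the worst case, to solve $u+KFu=h$ with relative error $\varepsilon$. Up to factors depending only on the angles, the number is $\kappa^\sigma\log(1/\varepsilon)$. Over all Banach spaces, $\sigma=\pi/(2(\pi-\theta_F-\theta_K))$, and this exponent is necessary even in a certain uniformly convex and uniformly smooth space. In Hilbert spaces the sum of the angles is replaced by their maximum, provided both are below $\pi/2$. If one angle is $\pi/2$ and the other is $\theta$, the Hilbert exponent is $\pi/(\pi-\theta)$. An explicit coupled iteration attains all these bounds.

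## 1. Introduction

Let $X$ be a real Banach space with dual $X^*$. We write $Z$ for either of these spaces, $Z'$ for the other, and $\langle\cdot,\cdot\rangle$ for the duality pairing in either order. A map $A:Z\to Z'$ is *monotone* if $\langle Ax-Ax',x-x'\rangle\ge0$ for all $x,x'$. A Lipschitz monotone map has *angle at most* $\theta\in[0,\pi/2]$ if, for all $x,p,q\in Z$, the functions
$$f(s,t)=\langle A(x+sp+tq),p\rangle,\qquad g(s,t)=\langle A(x+sp+tq),q\rangle$$
satisfy
$$\cos\theta\,|\partial_sg-\partial_tf|\le\sin\theta\,(\partial_sf+\partial_tg)\quad\text{a.e. on }\mathbb R^2.\tag{1.1}$$

For linear maps and $\theta<\pi/2$, this is the usual angle-boundedness with constant $\tan\theta$ (see Pascali and Sburlan [1]). Gradients of convex functions have angle $0$, and $\theta=\pi/2$ imposes nothing beyond monotonicity. An $n$-cyclically monotone map has angle at most $\pi/n$, by the linear theorem of Asplund [2] applied to the derivative of $(f,g)$. Differentiation also shows that a Lipschitz map which is angle-bounded in the nonlinear sense of Brézis and Browder [3] has angle below $\pi/2$.

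Such maps occur in integral equations and systems of Hammerstein type [4],
$$u(x)+\int_\Omega k(x,y)f(y,u(y))\,dy=h(x).$$
If $F$ denotes the superposition operator and $K$ the integral operator, the equation becomes
$$u+KFu=h.\tag{1.2}$$

Angle-boundedness of one of the two factors is the classical hypothesis for unique solvability in a general Banach space (see Browder and Gupta [5] and Brézis and Browder [3]). The latter authors also proved convergence of Galerkin approximations. Explicit methods are harder to find, since $KF$ is usually not monotone. In a Hilbert space, Chidume and Zegeye [6] used the monotone map $(u,v)\mapsto(Fu-v,Kv+u)$. Chidume and Djitte [7] then studied strong convergence, for bounded maximal monotone maps and $h=0$, of the coupled iteration
$$\begin{aligned}u_{n+1}&=u_n-\lambda_n(Fu_n-v_n)-\lambda_n\mu_n(u_n-u_1),\\ v_{n+1}&=v_n-\lambda_n(Kv_n+u_n)-\lambda_n\mu_n(v_n-v_1).\end{aligned}\tag{1.3}$$
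This iteration adds elements of $X^*$ to elements of $X$. Its extensions to Banach spaces therefore use duality maps and geometric assumptions (see, e.g., [8, 9]). For resolvent methods, see [10].

The optimal cost is well understood in two cases with $K=I$. It is of order $\kappa^{1/2}\log(1/\varepsilon)$ for gradients and $\kappa\log(1/\varepsilon)$ for general monotone maps (see [11–13]). Azizian et al. [13] obtain intermediate rates from the shape of the spectrum, and these are local for nonlinear maps. Lee, Ryu and Yun [14] obtain global rates when a gradient part and a monotone remainder can be evaluated separately.

We ask what (1.2) costs when both factors are unknown nonlinear maps, and whether the Hilbert structure used in (1.3) really makes it cheaper. Let $\theta_{\min}$ and $\theta_{\max}$ be the smaller and the larger of $\theta_F,\theta_K$, with $\theta_{\min}<\pi/2$. For Lipschitz maps, large $\kappa$ and $\varepsilon\le1/\kappa$, we prove that the optimal deterministic cost is of order $\kappa^\sigma\log(1/\varepsilon)$, with the following exponents.

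| | $\theta_{\max}<\pi/2$ | $\theta_{\max}=\pi/2$ |
|---|---|---|
| All Banach spaces: $\sigma_B$ | $\dfrac{\pi}{2(\pi-\theta_F-\theta_K)}$ | $\dfrac{\pi}{\pi-2\theta_{\min}}$ |
| Hilbert spaces: $\sigma_H$ | $\dfrac{\pi}{2(\pi-\theta_{\max})}$ | $\dfrac{\pi}{\pi-\theta_{\min}}$ |

Thus the inner product lowers the exponent exactly when both angles are positive. Moreover, $\sigma_H<2$ always, whereas $\sigma_B$ can be arbitrarily large.

The upper bounds use the multiplier method of Zames and Falb [15], the homotopy argument of Megretski and Rantzer [16], and exponential weights as in Lessard, Recht and Packard [17]. Addition of phases around a feedback loop is the theme of the small phase theorem of Chen et al. [18]. We obtain our multipliers from a nonsymmetric harmonic extension (compare Kwaśnicki and Mucha [19]). The lower bounds use the resisting oracle of Nemirovsky and Yudin [11]. To make the angles add, we hide a conditional basis of Babenko type [20] along one branch of a space modelled on the tree construction of James [21].

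## 2. Preliminaries

The letters $c,C$ denote positive constants that depend only on the angles and may change from line to line.

Sequences are indexed by $\mathbb Z$. They carry the $\ell^2$ norm and the pairing $\sum_n\langle x_n,y_n\rangle$. Put $(Sx)_n=x_{n-1}$, and let $\Pi_N$ replace the terms with $n>N$ by zero. A *filter* is a real power series $\Phi(\zeta)=\sum_{k\ge0}\phi_k\zeta^k$ with $\|\Phi\|_1=\sum|\phi_k|<\infty$. It acts on sequences as $\Phi(S)$, with norm at most $\|\Phi\|_1$. By Wiener's lemma, $1/\Phi$ is a filter if $\Phi$ has no zero in the closed unit disc.

For $0<\delta\le1/2$, put $r=e^{-\delta}$ and $\nabla=1-\zeta/r$. The triangle inequality gives $\|\nabla x\|\ge(1/r-1)\|x\|$. Since $S-1/r=-\nabla-(1/r-1)(1+S)$, we obtain
$$\delta\|x\|\le\|\nabla x\|,\qquad|\langle x,\nabla^2y\rangle|\le3\|\nabla x\|\,\|\nabla y\|.\tag{2.1}$$
For a monotone $L$-Lipschitz map $A$ with $A0=0$, define $(\tilde Ax)_n=r^{-n}A(r^nx_n)$. Then $y=\tilde Ax$ satisfies
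$$\langle y,x\rangle\ge0,\qquad\|y\|\le L\|x\|,\qquad\|\nabla y\|\le L\|\nabla x\|.\tag{2.2}$$

We need two known results. The first is the Wiener–Hopf factorization for a killed random walk.

**Lemma 2.1** (see Feller [22, Section XVIII.3]). *Let $M=\sum_{k\in\mathbb Z}M_k\zeta^k$ converge absolutely on the unit circle, with $M_k\le0$ for $k\ne0$ and $\sum M_k>0$. Then*
$$M=\mu\,(1-\chi_+(\zeta))(1-\chi_-(1/\zeta)),$$
*where $\mu>0$ and $\chi_\pm$ are filters with nonnegative coefficients, $\chi_\pm(0)=0$ and $\chi_\pm(1)<1$.*

Let $\ell^2_e$ be the set of sequences $\psi$ in a given Banach space such that $\Pi_N\psi\in\ell^2$ for all $N$.

**Lemma 2.2** (compare [16]). *Let $T:\ell^2_e\to\ell^2_e$ satisfy $\|\Pi_NT\psi\|\le B_1\|\Pi_N\psi\|$, and let $(T\psi)_n$ depend only on the $\psi_k$ with $k<n$. Assume that $\|\psi\|\le B\|\psi+\tau T\psi\|$ for all $\psi\in\ell^2$ and $\tau\in[0,1]$. Then every $\psi\in\ell^2_e$ with $\psi+T\psi\in\ell^2$ belongs to $\ell^2$.*

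*Proof.* Say that $\tau$ has gain $G$ if $\|\Pi_N\psi\|\le G\|\Pi_N(\psi+\tau T\psi)\|$ for all $\psi\in\ell^2_e$ and all $N$.

Suppose that $\tau$ has a finite gain. Given $\psi$ and $N$, keep the terms with $n\le N$ and redefine the later ones recursively, so that the new sequence satisfies $\psi'+\tau T\psi'=\Pi_N(\psi+\tau T\psi)$. The finite gain shows that $\psi'\in\ell^2$. The hypothesis, applied to $\psi'$, then shows that $\tau$ has gain $B$.

By the triangle inequality, each $\tau'\in[0,1]$ with $|\tau'-\tau|\le1/(2BB_1)$ then has gain $2B$. Starting from $\tau=0$, we reach $\tau=1$ in finitely many steps. ∎

We shall use the following smoothing. Let $A$ have angle at most $\theta$, and let $E\subset Z$ be finite-dimensional. Compress $A$ to a map $E\to E^*$ and mollify it. The resulting smooth monotone maps keep the Lipschitz bound and converge uniformly to the compression. Condition (1.1) is a pair of linear inequalities between distributions, so averaging of translates preserves it. Hence every derivative $A'$ of a smoothed map satisfies
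$$\cos\theta\,|\langle A'p,q\rangle-\langle A'q,p\rangle|\le\sin\theta\,(\langle A'p,p\rangle+\langle A'q,q\rangle).\tag{2.3}$$

**Lemma 2.3.** (a) *If $A$ is $L$-Lipschitz with angle at most $\theta<\pi/2$, then*
$$\|Ax-Ax'\|^2\le(1+\tan\theta)^2L\,\langle Ax-Ax',x-x'\rangle.$$
(b) *If $F$ and $K$ are Lipschitz and monotone, and one of them has angle below $\pi/2$, then (1.2) has exactly one solution for each $h\in X$.*

*Proof.* (a) Let $\|q\|=1$ and $p=x-x'$, and smooth $A$ on the span of $x,x',q$. The Cauchy–Schwarz inequality for the symmetric part of $A'$, together with (2.3) for rescaled $p,q$, gives
$$|\langle A'p,q\rangle|\le(1+\tan\theta)\sqrt L\,\langle A'p,p\rangle^{1/2}.$$
Integrate along the segment from $x'$ to $x$ and apply Cauchy–Schwarz to the integral. Then remove the smoothing and take the supremum over $q$.

(b) Put $x=u-u'$, $y=Fu-Fu'$, $z=KFu-KFu'$ and $e=x+z$. The numbers $\langle y,x\rangle$ and $\langle y,z\rangle$ are nonnegative and have sum $\langle y,e\rangle$. By (a), either $\|z\|\le C\kappa\|e\|$ or $\|z\|^2\le C\kappa\|x\|\|e\|$. In both cases $\|x\|\le C(1+\kappa)\|e\|$.

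The same bound holds for $I+\tau KF$ with $0\le\tau\le1$. By the contraction principle, bijectivity passes from $\tau$ to every $\tau'\in[0,1]$ within a fixed distance of $\tau$. It holds at $\tau=0$, and hence at $\tau=1$. ∎

The next lemma converts an angle bound into an inequality for sequences.

**Lemma 2.4.** *For $0\le\theta<\pi/2$ and $0<\delta\le1/2$, there are filters $P=1-\chi_+$ and $Q=1-\chi_-$, with $\chi_\pm$ as in Lemma 2.1 and depending only on $\theta,\delta$, such that*
$$P(1),Q(1)\ge c\delta,\qquad\frac{P(r)}{Q(r)}\le C\delta^{1-2\theta/\pi},\qquad P(r)Q(r)\le C\delta.\tag{2.4}$$
*Moreover, if $A$ is $L$-Lipschitz with angle at most $\theta$ and $A0=0$, then for $x\in\ell^2(Z)$ and $y=\tilde Ax$,*
$$\langle Px,Qy\rangle\ge\frac cL\left(\|\nabla y\|^2+\delta\|y\|^2\right).\tag{2.5}$$

*Proof.* With $\zeta=e^{-i\omega}$, define
$$m_0(\xi)=\sqrt{\delta^2+\xi^2\sin^2\theta}+i\xi\cos\theta,\qquad m(\xi)=m_0(\xi)+\xi^2+\delta^2,$$
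$$\Gamma(\omega)=\sum_{k\in\mathbb Z}\frac1{m(\omega+2\pi k)},\qquad M(\omega)=\frac1{\Gamma(\omega)}+|\nabla(\zeta)|^2+\delta.\tag{2.6}$$
The functions $m_0,m$ act as Fourier multipliers on $\mathbb R$, with $\partial_t$ corresponding to $i\xi$. The functions $\Gamma,M$ act on sequences. We divide the proof into four steps.

*Step 1. An inequality in continuous time.* Let $A$ be smooth on a finite-dimensional space, with $A0=0$, and assume first that $\theta>0$. For a Schwartz function $x(t)$, define $W(t,s)$ on $s\ge0$ by
$$\widehat W(\xi,s)=e^{-s\nu(\xi)}\hat x(\xi),\qquad\nu(\xi)=\frac{\delta\cos\theta+\sqrt{\delta^2+\xi^2\sin^2\theta}}{\sin\theta}.$$
Since $\nu\ge\delta$, the function $W$ and all its derivatives are square integrable.

Put $Y=e^{\delta t}A(e^{-\delta t}W)$ and $\partial=\partial_t-\delta$. Then $Y\in H^1$, $\partial Y=A'\partial W$ and $Y_s=A'W_s$. By (2.3),
$$\langle\partial Y,\ \sin\theta\,\partial W+\cos\theta\,W_s\rangle+\langle Y_s,\ \sin\theta\,W_s-\cos\theta\,\partial W\rangle\ge0.$$
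Integrate by parts over the half-plane. In the interior, $Y$ is paired with the image of $W$ under the multiplier
$$\sin\theta\,(\xi^2+\delta^2-\nu^2)+2\delta\nu\cos\theta=0.$$
On the boundary, the multiplier is $\nu\sin\theta+(i\xi-\delta)\cos\theta=m_0$. Therefore $y(t)=Y(t,0)$ satisfies $\int\langle y,m_0x\rangle\,dt\ge0$. The case $\theta=0$ follows by letting $\theta\downarrow0$.

Monotonicity gives $\int\langle\partial y,\partial x\rangle\,dt\ge0$. Adding the two inequalities, we obtain
$$\langle y,mx\rangle_{H^1,H^{-1}}\ge0.\tag{2.7}$$
This extends to all $x\in H^1(\mathbb R)$. Indeed, if $x_j\to x$ in $H^1$, then $y_j\to y$ in $L^2$ and boundedly in $H^1$, while $mx_j\to mx$ in $H^{-1}$.

*Step 2. Passage to sequences.* Let $g$ be the inverse Fourier transform of $1/m$. It is real, belongs to $H^1$, and is $O(t^{-2})$. Poisson summation gives $\Gamma(\omega)=\sum g(n)e^{-in\omega}$. Since $\operatorname{Re}\Gamma>0$, Wiener's lemma shows that $1/\Gamma$ has summable Fourier coefficients.

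Given a finitely supported sequence $x$, put $\alpha=\Gamma^{-1}x$ and $x(t)=\sum g(t-n)\alpha_n$. This $H^1$ function takes the value $x_n$ at $n$. Its image under $m$ is the sum of the point masses $\alpha_n$ at the integers. Thus (2.7) becomes $\langle\tilde Ax,\Gamma^{-1}x\rangle\ge0$.

For general $A$, apply this to smoothings on the span of the $x_n$, normalized to vanish at $0$, and pass to the limit. By density, the inequality holds on $\ell^2(Z)$. Lemma 2.3(a) now yields
$$\langle y,Mx\rangle\ge\langle\nabla y,\nabla x\rangle+\delta\langle y,x\rangle\ge\frac cL\left(\|\nabla y\|^2+\delta\|y\|^2\right).\tag{2.8}$$

*Step 3. Factorization.* Fix $k\ne0$ and $t>0$. Apply (2.8) to $A(s)=\max(s,0)$ on $\mathbb R$, with $x_0=1$, $x_{-k}=-t$ and all other terms zero. We get $M_0-tM_k\ge0$ for all $t>0$, so $M_k\le0$. Also $\sum M_k=M(0)\ge\delta$. Lemma 2.1 gives $M=\mu P(\zeta)Q(1/\zeta)$, and therefore
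$$\langle y,Mx\rangle=\mu\langle Px,Qy\rangle.$$

*Step 4. Estimates.* Let $0\le\omega\le\pi$ and $\varphi=\pi/2-\theta$. Since $\operatorname{Re}m(\xi)\ge\xi^2$, we have $|\Gamma-1/m|\le C$. Also $\operatorname{Re}\Gamma\ge\operatorname{Re}(1/m(\omega+2\pi))\ge c$. The identity
$$1/\Gamma-m=-(m/\Gamma)(\Gamma-1/m)$$
gives first $|1/\Gamma|\le C|m|$ and then $|1/\Gamma-m|\le C|m|^2$. Consequently,
$$|M(\omega)-\omega e^{i\varphi}|\le C(\delta+\omega^2).\tag{2.9}$$

The filters $P,Q$ have positive real part in the closed disc and equal $1$ at $0$. Hence $\mu$ is the geometric mean of $|M|$. As $|\nabla|^2\le|M|\le C$, we get $1\le\mu\le C$. This proves (2.5). It also proves the first part of (2.4), because $P(1),Q(1)\le1$ and $P(1)Q(1)\ge\delta/\mu$.

Next, $\log(\mu P(r)Q(r))$ is the Poisson integral of $\log|M|$ at $r$. The Poisson kernel is at most $C\delta/(\delta^2+\omega^2)$, and $|M|\le C(\delta+|\omega|)$. Thus $P(r)Q(r)\le C\delta$.

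Finally, expanding $\log P$ and $\log Q$ in power series gives
$$\log\frac{P(r)}{Q(r)}=-\frac2\pi\int_0^\pi\arg M(\omega)\,k_r(\omega)\,d\omega,\qquad k_r(\omega)=\sum_{j\ge1}r^j\sin j\omega=\frac{\sin\omega}{2(\cosh\delta-\cos\omega)}.$$
Here $0\le k_r\le C\omega/(\delta^2+\omega^2)$ and $\int_0^\pi k_r=\log\coth(\delta/2)$. By (2.9), $|\arg M-\varphi|\le C(\delta+\omega^2)/\omega$. Replacing $\arg M$ by $\varphi$ therefore changes the integral by a bounded amount. So
$$\log\frac{P(r)}{Q(r)}=\Big(1-\frac{2\theta}\pi\Big)\log\delta+O(1).$$
This completes the proof. ∎

For $\theta=\pi/2$ we set $P=Q=1$. The first two assertions of (2.4) remain true. In all cases,
$$\|P\|_1,\|Q\|_1\le2,\qquad\|1/P\|_1=1/P(1)\le C/\delta,\qquad1-r\le P(r),Q(r)\le1.\tag{2.10}$$

## 3. Main Results

Let $F:X\to X^*$ and $K:X^*\to X$ satisfy the following conditions:

(i) $F$ and $K$ are monotone and Lipschitz, with constants $L_F,L_K$, and $\kappa=L_FL_K\ge1$;

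(ii) their angles are at most $\theta_F,\theta_K\in[0,\pi/2]$, with $\theta_F+\theta_K<\pi$.

Let $u^*$ be the solution of (1.2), and put $v^*=Fu^*$. Replacing $F$ by $tF$ and $K$ by $K(\cdot/t)$ changes neither $KF$ nor the angles. We may thus assume $L_F=L_K=L=\sqrt\kappa$. The exponents $\sigma_B,\sigma_H$ are those of the table in Section 1.

Let $P_F,Q_F$ and $P_K,Q_K$ be the filters associated with $\theta_F$ and $\theta_K$. Define
$$a=\frac{P_F(r)}{Q_K(r)},\qquad b=\frac{P_K(r)}{Q_F(r)},\qquad R_F=Q_F-\nabla^2,\qquad R_K=Q_K-\nabla^2,$$
$$\Lambda=\frac{1-r^2}{1-r\zeta},\qquad D=1-r\zeta-(1-r^2)\Lambda^2.$$
For a filter $\Phi$, write $\Phi[u]_n=\sum_{k\ge0}\phi_kr^ku_{n-k}$.

Given $u_0\in X$, put $u_n=u_0$ and $v_n=Fu_0$ for $n\le0$. For $n\ge1$, define $u_n,v_n$ by
$$\begin{aligned}P_F[u]_n+a\lambda_K\,(DP_K)[v]_n&=a\,R_K[h-Kv]_n,\\ P_K[v]_n-b\lambda_F\,(DP_F)[u]_n&=b\,R_F[Fu]_n.\end{aligned}\tag{3.1}$$
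Since $R_F(0)=R_K(0)=0$, the right sides involve only earlier iterates. The coefficients of $u_n,v_n$ form a scalar $2\times2$ matrix with determinant $1+ab\lambda_F\lambda_KD(0)^2$, which is positive for $\lambda_F,\lambda_K\ge0$. Thus the scheme is explicit, and each step evaluates $F$ once and $K$ once.

**Theorem 3.1.** *Assume (i) and (ii). There are positive constants $c_0,C_0,C$, depending only on the angles, for which the following holds. Choose the parameters in either of two ways.*

(B) *$X$ is any real Banach space, $\delta=c_0\kappa^{-\sigma_B}$, and $\lambda_F=\lambda_K=0$.*

(H) *$X=X^*$ is a Hilbert space, $\delta=c_0\kappa^{-\sigma_H}$, and $\lambda_F=\lambda_K=C_0L$. If one of the angle bounds is $\pi/2$, the corresponding $\lambda$ is taken to be $C_0L\delta^{-\theta_{\min}/\pi}$ instead.*

*Then, for every $u_0$, the sequence defined by (3.1) satisfies*
$$\|u_n-u^*\|\le C\kappa^Ce^{-\delta n}\|u_0-u^*\|,\qquad n\ge0.\tag{3.2}$$

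*Proof.* We choose $C_0$ first and $c_0\le1/2$ last. The constants in Steps 1–3 do not depend on $c_0$.

*Step 1. An energy identity.* Put $F_*=F(u^*+\cdot)-v^*$ and $K_*=K(v^*+\cdot)-Kv^*$. For $\psi=(x,w)\in\ell^2(X\times X^*)$ and $\tau\in[0,1]$, define
$$\begin{aligned}y&=\tau\tilde F_*x,&\bar x&=P_Fx,&p&=R_Fy+\lambda_FD\bar x,&e&=\bar x+aq,\\ z&=\tau\tilde K_*w,&\bar w&=P_Kw,&q&=R_Kz+\lambda_KD\bar w,&f&=\bar w-bp.\end{aligned}\tag{3.3}$$
We shall prove that
$$\|\psi\|\le\delta^{-C}(\|e\|+\|f\|).\tag{3.4}$$

By (2.10) and $\kappa\le\delta^{-2}$, the numbers $L,a,b$ and the nonzero $\lambda$'s lie between $\delta^C$ and $\delta^{-C}$. So every sequence in (3.3) has norm at most $\delta^{-C}\|\psi\|$. Write $\mathcal E$ for any quantity bounded by $\delta^{-C}\|\psi\|(\|e\|+\|f\|)$. It suffices to show that $\|\psi\|^2\le\mathcal E$.

The two occurrences of $\langle p,q\rangle$ cancel in the identity
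$$\frac{\langle\bar x,p\rangle}a+\frac{\langle\bar w,q\rangle}b=\frac{\langle e,p\rangle}a+\frac{\langle f,q\rangle}b\le\mathcal E.\tag{3.5}$$
Also, (2.4) gives
$$ab\le C\delta^{2-2(\theta_F+\theta_K)/\pi}=C\delta^{1/\sigma_B}.\tag{3.6}$$
The estimates below are symmetric in the two rows of (3.3), so we assume $\theta_K<\pi/2$.

*Step 2. We prove (3.4) in case (B).* Here
$$\|\nabla\bar x\|\le Ca\|\nabla z\|+C\|e\|,\qquad\|\nabla\bar w\|\le Cb\|\nabla y\|+C\|f\|.$$
From (3.5) and (2.1), we get
$$\frac{\langle P_Fx,Q_Fy\rangle}a+\frac{\langle P_Kw,Q_Kz\rangle}b\le C\|\nabla y\|\|\nabla z\|+\mathcal E.\tag{3.7}$$
By (3.6), $L^2ab\le Cc_0^{1/\sigma_B}$, which can be made as small as we wish.

If $\theta_F<\pi/2$, then (2.5) bounds the left side of (3.7) below by
$$\frac cL\Big(\frac{\|\nabla y\|^2}a+\frac{\|\nabla z\|^2}b\Big).$$
Half of this absorbs the product on the right.

If $\theta_F=\pi/2$, the first term in (3.7) is nonnegative and $\bar x=x$. By (2.2), $\|\nabla y\|\le CaL\|\nabla z\|+CL\|e\|$. Hence
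$$\frac c{bL}\|\nabla z\|^2\le CaL\|\nabla z\|^2+\mathcal E,$$
and the first term on the right is again absorbed.

In both cases $\|\nabla y\|^2+\|\nabla z\|^2\le\mathcal E$. By (2.1), $\|y\|^2+\|z\|^2\le\mathcal E$. Then (3.3) and (2.10) give $\|\psi\|^2\le\mathcal E$.

*Step 3. We prove (3.4) in case (H).* In the closed disc, $|\Lambda|\le2$ and $|\Lambda D|\le C\delta$. On the circle, $|1-r\zeta|=r|\nabla|$, and so
$$\operatorname{Re}D\ge\tfrac12r^2|\nabla|^2+(1-r^2)\left(\tfrac12-|\Lambda|^2\right).\tag{3.8}$$

Each of the two filters $Q$ has the form $Q(1)+\sum\chi_k(1-\zeta^k)$ with $\chi_k\ge0$. On the circle,
$$|\Lambda(\zeta)(1-\zeta^k)|\le4\min(1,k\delta)\le C(1-r^k).$$
Thus $|\Lambda Q|\le CQ(r)$. Since also $|\Lambda\nabla^2|\le C\delta\le CQ(r)$, we have
$$|\Lambda R_F|\le CQ_F(r),\qquad|\Lambda R_K|\le CQ_K(r).\tag{3.9}$$

*Claim.* For large $C_0$,
$$\langle\bar x,p\rangle\ge\delta\lambda_F\left[c\left(L^{-2}\|y\|^2+\|\bar x\|^2\right)-C\|\Lambda\bar x\|^2\right],\tag{3.10}$$
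and the corresponding inequality holds for $\langle\bar w,q\rangle$.

Indeed, (2.1), (3.8) and Plancherel's theorem give
$$\langle\bar x,p\rangle\ge\langle P_Fx,Q_Fy\rangle-3\|\nabla y\|\|\nabla\bar x\|+\lambda_F\left(c\|\nabla\bar x\|^2+c\delta\|\bar x\|^2-C\delta\|\Lambda\bar x\|^2\right).$$
If $\theta_F<\pi/2$, use (2.5) and $\lambda_F=C_0L$ to absorb the product. The term $(c/L)\delta\|y\|^2$ remains. If $\theta_F=\pi/2$, use $\bar x=x$, the three inequalities (2.2), and $\lambda_F\ge C_0L$. This proves the claim and fixes $C_0$.

Now put
$$I_F=\frac{\lambda_F}a\left(L^{-2}\|y\|^2+\|\bar x\|^2\right),\qquad I_K=\frac{\lambda_K}b\left(L^{-2}\|z\|^2+\|\bar w\|^2\right).$$
By (3.5) and the claim,
$$I_F+I_K\le C\frac{\lambda_F}a\|\Lambda\bar x\|^2+C\frac{\lambda_K}b\|\Lambda\bar w\|^2+\mathcal E.$$
Since $\bar x=e-aq$, it follows from (3.9) that
$$\|\Lambda\bar x\|\le Ca\left(Q_K(r)\|z\|+\lambda_K\delta\|\bar w\|\right)+2\|e\|.$$
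The same argument applies to $\Lambda\bar w$. Therefore
$$I_F+I_K\le C(s_1+s_2+s_3)(I_F+I_K)+\mathcal E,\tag{3.11}$$
where
$$s_1=\kappa ab\,Q_K(r)^2\frac{\lambda_F}{\lambda_K},\qquad s_2=\kappa ab\,Q_F(r)^2\frac{\lambda_K}{\lambda_F},\qquad s_3=ab\lambda_F\lambda_K\delta^2.$$

The gain over case (B) comes from the next estimate, in which $\theta_K$ has left the exponent. By (2.4),
$$ab\,Q_K(r)^2=\frac{P_F(r)}{Q_F(r)}\,P_K(r)Q_K(r)\le C\delta^{2-2\theta_F/\pi}.$$
If $\theta_F<\pi/2$, this estimate and its symmetric counterpart give
$$s_1\le C\kappa\delta^{2-2\theta_F/\pi},\qquad s_2\le C\kappa\delta^{2-2\theta_K/\pi},\qquad s_3\le C\kappa\delta^2.$$
If $\theta_F=\pi/2$, then $Q_F=1$ and $\lambda_F/\lambda_K=\delta^{-\theta_K/\pi}$. Using also (3.6), we get
$$s_1,s_2,s_3\le C\kappa\delta^{1-\theta_K/\pi}.$$

In either case, each $s_j$ is at most $C\kappa\delta^{1/\sigma_H}=Cc_0^{1/\sigma_H}$. For small $c_0$, (3.11) yields $I_F+I_K\le\mathcal E$. Hence $\|\psi\|^2\le\mathcal E$.

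*Step 4. Conclusion.* Relations (3.3) can be written as
$$\mathbf M\psi+(aR_Kz,-bR_Fy)=(e,f),\qquad\mathbf M=\begin{pmatrix}P_F&a\lambda_KDP_K\\-b\lambda_FDP_F&P_K\end{pmatrix}.$$
The determinant $P_FP_K(1+ab\lambda_F\lambda_KD^2)$ has no zero in the closed disc. This is clear in case (B). In case (H), $D$ would be purely imaginary at a zero. Since $\operatorname{Re}(1-r\zeta)\ge(1-r^2)/2$, this forces $|\Lambda|^2\ge1/2$, and hence $|D|\le C\delta$. Then $1\le Cs_3$, which is false for small $c_0$.

Thus $\mathbf M^{-1}$ is a matrix of filters. By (3.4), Lemma 2.2 applies to
$$T\psi=\mathbf M^{-1}(aR_K\tilde K_*w,\,-bR_F\tilde F_*x).$$

Now take $\tau=1$, $x_n=r^{-n}(u_n-u^*)$ and $w_n=r^{-n}(v_n-v^*)$. Then $\psi\in\ell^2_e$. Since $\nabla(r)=D(r)=0$, the constant sequence $(u^*,v^*)$ satisfies (3.1). It follows that $f=0$, that $e_n=0$ for $n\ge1$, and that
$$e_n=r^{-n}P_F(r)(u_0+KFu_0-h),\qquad n\le0.$$
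So $\|e\|\le C\delta^{-1/2}(1+\kappa)\|u_0-u^*\|$. Lemma 2.2 shows that $\psi\in\ell^2$. Since $\|u_n-u^*\|\le r^n\|\psi\|$, estimate (3.4) gives (3.2). ∎

We now show that these rates cannot be improved. A *method* on $X$ is any deterministic rule of the following kind. It is given $h$, $\varepsilon$ and the constants in (i) and (ii). It evaluates $F$ or $K$ at successive points, each an arbitrary function of the earlier values, and then returns a point $\hat u$. It may use the geometry of $X$ in any way.

Let $N(X)$ be the least number of evaluations with which a method can guarantee $\|\hat u-u^*\|\le\varepsilon\|u^*\|$ for all admissible $F,K,h$. For $d\ge1$, let $N_d$ be the supremum of $N(X)$ over the spaces that carry a Hilbert norm with $|\cdot|\le\|\cdot\|\le d|\cdot|$. Thus $N_1$ refers to Hilbert spaces. Let $N_\infty$ be the supremum over all Banach spaces. We write $\asymp$ for equality up to factors depending only on the angles.

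**Theorem 3.2.** *Fix $\theta_F,\theta_K$ as in (ii). There is $\kappa_0$ such that, for $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/\kappa$,*
$$N_1\asymp\kappa^{\sigma_H}\log\frac1\varepsilon,\qquad N_\infty\asymp\kappa^{\sigma_B}\log\frac1\varepsilon.\tag{3.12}$$
*If $\theta_{\max}<\pi/2$, then moreover, for every $d\ge1$,*
$$N_d\asymp\min\left\{\kappa^{\sigma_B},\,(d^2\kappa)^{\sigma_H}\right\}\log\frac1\varepsilon.\tag{3.13}$$
*The lower bounds hold already for linear maps on separable spaces.*

*Proof.* The upper bounds in (3.12) follow from Theorem 3.1 with $u_0=0$. For (3.13), passing to the norm $|\cdot|$ replaces $\kappa$ by at most $d^2\kappa$ and $\varepsilon$ by $\varepsilon/d$. We use case (H) in that norm when it gives the smaller bound. Then $d\le\kappa^C$, so the logarithmic factor keeps its order.

For the lower bounds, put $\alpha_0=2\theta_{\min}/\pi<1$. Fix $\alpha\in[0,\alpha_0]$, $\beta\in[0,1]$ and $t\ge2$, and let $\rho=1-1/t$.

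*Step 1. Two Toeplitz operators.* Identify $x\in\ell^2(\mathbb Z)$ with the function $\sum x_j\zeta^j$ on the circle, and write $|\cdot|$ for its norm. Consider the symbols
$$\phi=(1-\rho/\zeta)^{-\alpha},\qquad k=-\zeta(1-1/\zeta)^{2-\beta}=|1-\zeta|^2(1-1/\zeta)^{-\beta}.$$
Their arguments are bounded in modulus by $\alpha\pi/2$ and $\beta\pi/2$, respectively. Put
$$\nu=\rho(1-\rho^2)^\alpha(1-\rho)^{\beta-2}\le2t^{2-\alpha-\beta}.$$

Let $A$ and $B$ be the compressions to $\ell^2(\mathbb N_0)$ of multiplication by $\phi$ and by $\nu k$. They are real monotone operators with angles at most $\alpha\pi/2$ and $\beta\pi/2$. Both send vectors supported in $\{0,\dots,j-1\}$ to vectors supported in $\{0,\dots,j\}$.

Let $\mathbf e_j$ denote the unit vectors, and let $g=(\rho^j)_{j\ge0}$. Direct computation gives
$$A\mathbf e_0=\mathbf e_0,\qquad Ag=(1-\rho^2)^{-\alpha}g,\qquad Bg=-(1-\rho^2)^\alpha g+(\nu/\rho)\mathbf e_0.$$
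Hence both $g+BAg$ and $g+ABg$ are multiples of $\mathbf e_0$.

*Step 2. A weighted norm.* On real $\ell^2(\mathbb Z)$, put $\|x\|_\alpha^2=\langle\phi x,x\rangle$. This is the $L^2$ norm with weight $\operatorname{Re}\phi\asymp|\phi|$. It is shift invariant and satisfies
$$c|x|\le\|x\|_\alpha\le t^{\alpha/2}|x|,\qquad|\langle\phi x,x'\rangle|\le C\|x\|_\alpha\|x'\|_\alpha.$$
Since $\phi\Pi_jx$ is supported in $(-\infty,j]$,
$$\|\Pi_jx\|_\alpha^2=\langle\phi\Pi_jx,x\rangle\le C\|\Pi_jx\|_\alpha\|x\|_\alpha.$$
So all the $\Pi_j$, and also $\Pi_+=I-\Pi_{-1}$, have norm at most $C$, uniformly in $t$.

Let $V=(\ell^2(\mathbb N_0),\|\cdot\|_\alpha)$, and identify $V^*$ with $\ell^2(\mathbb N_0)$ by the usual pairing. Then $\|A\|_{V\to V^*}\le C$. Multiplication by $k$ maps $L^2(1/\operatorname{Re}\phi)$ to $L^2(\operatorname{Re}\phi)$ with norm $\sup|k|\operatorname{Re}\phi$. This is at most $C$, because $|1-\zeta|\le2|1-\rho\zeta|$ and $\alpha\le2-\beta$. Composing with $\Pi_+$ and its adjoint gives $\|B\|_{V^*\to V}\le C\nu$.

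*Step 3. A space containing many copies of $V$.* Let $\Sigma$ be the set of unit vectors of $\ell^2$ that lie within distance $1/6$ of some $\mathbf e_i$. Inner products of elements of $\Sigma$ are at least $-1/3$. Since $\mathbf e_i\to0$ weakly, $\Sigma$ meets every closed subspace of finite codimension.

Let $\mathcal H=\bigoplus_{j\ge0}(\ell^2)^{\otimes j}$, with Hilbert norm $|\cdot|$. A *branch* is a sequence $\eta=(\eta_1,\eta_2,\dots)$ in $\Sigma$. It defines orthonormal vectors $b_0=1$ and $b_j=\eta_1\otimes\dots\otimes\eta_j$, and hence an isometry $U_\eta\mathbf e_j=b_j$. Let $Y$ be $\mathcal H$ with the norm
$$\|x\|=\max\Big\{|x|,\ \sup_\eta\|U_\eta^*x\|_\alpha\Big\}.$$
Then $|x|\le\|x\|\le t^{\alpha/2}|x|$. We claim that, for every branch,
$$\|U_\eta^*\|_{Y\to V}\le C,\qquad\|U_\eta\|_{V\to Y}\le C.\tag{3.14}$$

The first bound is immediate. For the second, $U_{\eta'}^*U_\eta$ is diagonal with entries $p_j=\prod_{i\le j}\langle\eta_i,\eta_i'\rangle$. Since $1-s\le2(1-|s|)$ on $[-1/3,1]$, we have
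$$|p_j-p_{j+1}|\le2(|p_j|-|p_{j+1}|).$$
Thus $p_j$ has a limit $p_\infty$, and $|p_\infty|+\sum|p_j-p_{j+1}|\le2$. By Step 2, the operator
$$U_{\eta'}^*U_\eta=p_\infty I+\sum_{j\ge0}(p_j-p_{j+1})\Pi_j$$
has norm at most $C$ on $V$. Also $|U_\eta x|\le C\|x\|_\alpha$. This proves (3.14).

Write $U=U_\eta$. The maps $UAU^*:Y\to Y^*$ and $UBU^*:Y^*\to Y$ have angles at most $\alpha\pi/2$ and $\beta\pi/2$. The product of their norms is at most $C_1t^{2-\alpha-\beta}$, where $C_1$ depends only on $\alpha_0$.

We may use them as $(F,K)$ on $X=Y$, or as $(K,F)$ on $X=Y^*$. In either case, Step 1 shows that $u^*=Ug$ solves (1.2) with a right side $h$ that is a multiple of $b_0$, independent of the branch.

*Step 4. Choice of the branch.* Consider a method that makes at most $N$ evaluations. When it submits its $j$th point, choose $\eta_j\in\Sigma$ so that $b_j$ is orthogonal to the first $j$ submitted points. This imposes finitely many linear conditions. After the method stops, choose all remaining $b_j$ orthogonal to all submitted points and to $\hat u$.

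The image under $U^*$ of the $j$th point is then supported in $\{0,\dots,j-1\}$. By Step 1, the $j$th answer depends only on $b_0,\dots,b_j$. So the answers can be given as the construction proceeds, and they agree with the final maps. Moreover, $U^*\hat u$ is supported in $\{0,\dots,N\}$.

The tail of $g$ beyond $N$ is $\rho^{N+1}S^{N+1}g$. Hence
$$\|U^*\hat u-g\|_V\ge c\rho^{N+1}\|g\|_V,\qquad\|U^*\hat u-g\|_{V^*}\ge\rho^{N+1}\|g\|_{V^*}.$$
The first inequality follows by applying $I-\Pi_N$. The second follows by testing against the vectors $S^{N+1}x$ with $x\in V$.

By (3.14) and duality, $\|\hat u-u^*\|\ge c\rho^{N+1}\|u^*\|$ for both choices of $X$. For large $\kappa_0$, a successful method therefore has
$$N\ge c\,t\log(1/\varepsilon).\tag{3.15}$$

*Step 5. Choice of parameters.* Let $\beta=2\theta_{\max}/\pi$, and assign $UAU^*$ to the factor with the smaller angle bound. Note that $\sigma_B=1/(2-\alpha_0-\beta)$. For $1\le d\le\infty$, define $t$ and $\alpha$ by
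$$t=\min\left\{(\kappa/C_1)^{\sigma_B},\ (d^2\kappa/C_1)^{1/(2-\beta)}\right\},\qquad t^\alpha=\min\{t^{\alpha_0},d^2\}.$$
Then $t\ge2$ for large $\kappa_0$, $t^{\alpha/2}\le d$, and $C_1t^{2-\alpha-\beta}\le\kappa$. Thus (3.15) proves the lower bound for $N_\infty$. When $\theta_{\max}<\pi/2$, it also proves (3.13), including the case $d=1$.

It remains to treat $N_1$ when $\theta_{\max}=\pi/2$. Now take $\alpha=0$, $\beta=\alpha_0$ and
$$t=(\kappa^2/C_1)^{1/(2-\alpha_0)}\asymp\kappa^{\sigma_H}.$$
Then $Y=\mathcal H$ and $A=I$. The operator $G=UBU^*$ has norm at most $\kappa^2$ and angle at most $\theta_{\min}$. On $\mathcal H\oplus\mathcal H$, let $J(u_1,u_2)=(-u_2,u_1)$. Choose
$$(F,K)=\big(J,\ \operatorname{diag}(G/\kappa,\kappa I)\big)\quad\text{or}\quad(F,K)=\big(\operatorname{diag}(\kappa I,G/\kappa),\ J\big),$$
according to which angle bound is $\pi/2$.

In both cases the product of the norms is at most $\kappa$, and $KF(u_1,u_2)=(-Gu_2/\kappa,\kappa u_1)$. The solution with right side $(h,0)$ is $(Ug,-\kappa Ug)$. Apply Step 4, choosing each $b_j$ orthogonal to both components of the points concerned. This gives (3.15) again and completes the proof. ∎

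The usual geometric hypotheses on $X$ do not restore the Hilbert exponent.

**Corollary 3.3.** *Fix $\theta_F,\theta_K$ as in (ii). There is a separable, uniformly convex and uniformly smooth space $X$ such that $N(X)\asymp\kappa^{\sigma_B}\log(1/\varepsilon)$ for all large $\kappa$ and all $\varepsilon\le1/\kappa$.*

*Proof.* Put $\vartheta=(1+\alpha_0)/2$ and $\alpha'=\alpha_0/\vartheta<1$. Construct the space $Y$ of Step 3 with exponent $\alpha'$, using complex scalars and the same real branches. The bounds on the projections and (3.14) hold with constants depending on $\alpha'$. Let $Y_t$ consist of the real vectors in the complex interpolation space $[\mathcal H,Y]_\vartheta$.

We interpolate the maps $U^*$ and $U\Pi_+$, using $[L^2(1),L^2(w)]_\vartheta=L^2(w^\vartheta)$ (see [23]). This shows that (3.14) holds for $Y_t$ with $\alpha=\alpha_0$, uniformly in $t$. The lower bound for $N_\infty$ used no other property of the norm.

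Put $1/p=(1+\vartheta)/2$ and $1/q=(1-\vartheta)/2$. Interpolation between the parallelogram law and the triangle inequality gives Clarkson's inequality in $Y_t$:
$$\left(\|x+y\|^q+\|x-y\|^q\right)^{1/q}\le2^{1/q}\left(\|x\|^p+\|y\|^p\right)^{1/p}.$$
This inequality passes to dual spaces by taking adjoints, and to $\ell^2$-sums by Minkowski's inequality. It implies uniform convexity.

Let $X$ be the $\ell^2$-sum of the spaces $Y_t$ and $Y_t^*$ over $t=2,4,8,\dots$. Both $X$ and $X^*$ are uniformly convex. Given $\kappa$, place the maps of Step 3 on the appropriate summand with $t\asymp\kappa^{\sigma_B}$, and let them vanish on the others. Step 4 gives the lower bound, and Theorem 3.1 gives the upper bound. ∎

*Remark 3.4.* The theorem of Brézis and Browder [3] concerns one monotone and one angle-bounded factor. This is the last column of our table. For example, if $K$ is monotone, $F$ is $3$-cyclically monotone, and both are Lipschitz, the exponents are $\sigma_H=3/2$ and $\sigma_B=3$. If both factors are $3$-cyclically monotone, they are $3/4$ and $3/2$. These values are sharp for those classes, since linear maps of angle at most $\pi/3$ are $3$-cyclically monotone [2].

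*Remark 3.5.* In case (H), the filter $D$ is a slightly corrected backward difference. The second line of (3.1) then relates an increment of $u$ to a filtered form of $Fu-v$, and the first relates an increment of $v$ to a filtered form of $Kv+u-h$. This is the coupling of (1.3), with memory added. In case (B), for two gradients, the scheme is close in form to the primal–dual version of Nesterov's method given by Lan and Zhou [24].

*Remark 3.6.* Fix $\theta_{\min}>0$. As $\theta_{\max}$ increases to $\pi/2$, the exponent $\sigma_H$ tends to $1$, while its value at $\pi/2$ is $\pi/(\pi-\theta_{\min})>1$. This is consistent because the constants depend on the angles. The exponent $\sigma_B$ has no such jump.

*Remark 3.7.* We count evaluations only. The scheme (3.1) stores its past and requires bounds for the Lipschitz constants and the angles. Unlike [7], we do not treat non-Lipschitz maps or two merely monotone factors. In the latter case $I+KF$ can vanish identically, as it does for $F=K=J$. We have not determined the exponent of the particular spaces $L_p$, $p\ne2$, when both angles are positive.

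## References

[1] D. Pascali and S. Sburlan, *Nonlinear Mappings of Monotone Type*, Editura Academiei, Bucharest, 1978.

[2] E. Asplund, "A monotone convergence theorem for sequences of nonlinear mappings," *Proceedings of Symposia in Pure Mathematics*, vol. 18, part 1, pp. 1–9, 1970.

[3] H. Brézis and F. E. Browder, "Nonlinear integral equations and systems of Hammerstein type," *Advances in Mathematics*, vol. 18, pp. 115–147, 1975.

[4] A. Hammerstein, "Nichtlineare Integralgleichungen nebst Anwendungen," *Acta Mathematica*, vol. 54, pp. 117–176, 1930.

[5] F. E. Browder and C. P. Gupta, "Monotone operators and nonlinear integral equations of Hammerstein type," *Bulletin of the American Mathematical Society*, vol. 75, pp. 1347–1353, 1969.

[6] C. E. Chidume and H. Zegeye, "Approximation of solutions of nonlinear equations of Hammerstein type in Hilbert space," *Proceedings of the American Mathematical Society*, vol. 133, pp. 851–858, 2005.

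[7] C. E. Chidume and N. Djitte, "Approximation of solutions of nonlinear integral equations of Hammerstein type," *ISRN Mathematical Analysis*, 2012.

[8] J. T. Mendy, M. Sene, and N. Djitte, "Explicit algorithm for Hammerstein equations with bounded, hemi-continuous and monotone mappings," *Minimax Theory and its Applications*, vol. 2, pp. 319–343, 2017.

[9] A. U. Bello, M. O. Uba, M. T. Omojola, M. A. Onyido, and C. I. Udeani, "New method for computing zeros of monotone maps in Lebesgue spaces with applications to integral equations, fixed points, optimization, and variational inequality problems," arXiv:2112.11074, 2021.

[10] H. Qu, Y. Wu, and T. Chaffey, "Splitting compositions of monotone operators," arXiv:2610.39480, 2026.

[11] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[12] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

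[13] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel, "Accelerating smooth games by manipulating spectral shapes," *Proceedings of AISTATS*, 2020, arXiv:2001.00602.

[14] J. Lee, E. K. Ryu, and C. Yun, "Nesterov acceleration with operator decomposition," arXiv:2604.11105, 2026.

[15] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM Journal on Control*, vol. 6, pp. 89–108, 1968.

[16] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Transactions on Automatic Control*, vol. 42, pp. 819–830, 1997.

[17] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization*, vol. 26, pp. 57–95, 2016.

[18] C. Chen, D. Zhao, W. Chen, S. Z. Khong, and L. Qiu, "Phase of nonlinear systems," arXiv:2012.00692, 2020.

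[19] M. Kwaśnicki and J. Mucha, "Harmonic extension technique for non-symmetric operators with completely monotone kernels," *Calculus of Variations and Partial Differential Equations*, vol. 61, 2022.

[20] K. I. Babenko, "On conjugate functions," *Doklady Akademii Nauk SSSR*, vol. 62, pp. 157–160, 1948.

[21] R. C. James, "A separable somewhat reflexive Banach space with nonseparable dual," *Bulletin of the American Mathematical Society*, vol. 80, pp. 738–743, 1974.

[22] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd edition, Wiley, New York, 1971.

[23] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*, Springer, Berlin, 1976.

[24] G. Lan and Y. Zhou, "An optimal randomized incremental gradient method," *Mathematical Programming*, vol. 171, pp. 167–215, 2018.
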